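# Characterizing the ordering cones that admit a nonconvex Farkas lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex vector optimization problem with objective $F$, feasible set $A$ and ordering cone $K$, Dinh, Goberna, Long and López gave two asymptotic representations of the $K$-epigraph of the conjugate of $F+I_A$. The multipliers are positive operators in the first and weakly positive operators in the second. We determine, in finite dimensions, when they remain valid for all affine objectives and all continuous, possibly nonconvex, constraints on compact sets. With $n\ge2$ variables, the first never does. The second does if and only if the number $p$ of constraints is at most a geometric invariant $\kappa_n(K)$. This requires at least $n+p+1$ objectives, and with exactly that number it characterizes the Lorentz cone. The invariant vanishes for polyhedral cones, for generic cones and for real semidefinite cones, but not always for complex semidefinite cones. For $q$-norm cones of large dimension it is positive exactly when $q$ is an even integer. We deduce a Farkas lemma, global optimality conditions and a duality theorem, all with linear multipliers and nonconvex constraints.

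**Key words.** Vector optimization, weakly positive operators, nonconvex Farkas lemma, Lorentz cone, zero duality gap

**AMS subject classifications.** 90C29, 90C26, 90C46, 52A20

## 1. Introduction

We are concerned with the problem
$$
\mathrm{(VOP)}\qquad \operatorname{WMin}\{F(x): x\in C,\ G(x)\in -S\},
$$
where $C\subset X$, $F\colon X\to Y$ and $G\colon X\to Z$. The spaces $X,Y,Z$ have finite dimensions $n,m,p$, and $Y$ and $Z$ are ordered by cones $K$ and $S$. Let $A:=C\cap G^{-1}(-S)$. Dinh, Goberna, Long and López [6] compare the set $\mathcal E:=\operatorname{epi}_K(F+I_A)^*$ with two sets built from the data,
$$
\mathcal M:=\bigcup_{T\in\mathcal L_+(S,K)}\operatorname{epi}_K(F+I_C+T\circ G)^*,
$$
$$
\mathcal M^w:=\bigcup_{T\in\mathcal L^w_+(S,K)}\ \bigcap_{v\in I_{-S}^*(T)}\big[\operatorname{epi}_K(F+I_C+T\circ G)^*+(0,v)\big].
$$
Here $\mathcal L_+(S,K)$ consists of the *positive* linear operators, those with $T(S)\subset K$. The larger set $\mathcal L_+^w(S,K)$ consists of the *weakly positive* ones, those with $T(S)\cap(-\operatorname{int}K)=\emptyset$. For closed convex data one has $\mathcal E=\operatorname{cl}\mathcal M=\operatorname{cl}\mathcal M^w$ [6, Theorems 3.7 and 3.14].

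For convex data the sets $\mathcal M$ and $\mathcal M^w$ actually coincide (Remark 2.2), so any advantage of weakly positive multipliers must appear in nonconvex problems. This suggests the question answered here. *For which cones $K$ do the two representations hold with no convexity assumption on the constraints?* We take $F$ affine, so that the constraints are the only source of nonconvexity.

The scalar case suggests that there are no such cones. When $Y=\mathbb R$, either representation implies that the Lagrangian duality gap is zero, and one nonconvex constraint can destroy this. Accordingly, the vector results with operator multipliers in [3], [6], [7], [10], and their later extensions in [8], [9], rest on convexity and separation. Nonconvex problems are usually treated with Lagrangians that are nonlinear in the constraints (see, e.g., [11], [18]).

It turns out that such cones exist. In Section 2 we attach to $K$ integers $\kappa_1(K)\ge\kappa_2(K)\ge\cdots$, called its capacities. Section 3 contains the two main results. The representation $\mathcal E=\operatorname{cl}\mathcal M^w$ holds for all continuous constraints on compact sets if and only if $p\le\kappa_n(K)$ (Theorem 3.3). In contrast, for $n\ge2$ the representation $\mathcal E=\operatorname{cl}\mathcal M$ fails for some smooth problem, whatever the cones are (Theorem 3.7). Section 4 gives the following values for $n\ge2$, where $t_+:=\max\{t,0\}$.

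| Cone $K$, of dimension $m$ | $\kappa_n(K)$ |
|---|---|
| polyhedral cones, and an open dense set of cones | $0$ |
| Lorentz cone | $(m-n-1)_+$ |
| $q$-norm cone, $q$ an even integer | $\big(m-\binom{n+q-1}{n}\big)_+$ |
| $q$-norm cone, any other $q$ | $0$ |
| real positive semidefinite matrices | $0$ |
| complex positive semidefinite $r\times r$ matrices | $r(r-1)/2$ if $n=2$, and $0$ if $n\ge3$ |

For $2\le n\le m-2$, only Lorentz cones attain the largest possible value $m-n-1$ (Theorem 4.6). Section 5 translates these facts into a Farkas lemma. Section 6 treats duality, and shows that the existence of multipliers at super efficient solutions is governed by $\kappa_{n-1}(K)$ instead of $\kappa_n(K)$.

Several ingredients have classical origins. The notion behind the capacities is a conic analogue of Birkhoff–James orthogonality [13], and it weakens the existence of a positive projection onto a subspace. Sections of Lorentz cones admit such projections (see, e.g., [16]), while most cones admit none of corank one [1, Lemma S14]. Theorem 4.6 is a conic form of the Blaschke–Kakutani theorem [15], [12], from which we derive it; other projective forms are discussed in [20]. The special role of even exponents is familiar from the isometric theory of $L_q$ spaces [5]. Finally, our multipliers act as penalty terms, and Section 6 uses the standard exact penalty estimate (cf. [4, Proposition 2.4.3]).

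## 2. Preliminaries

Throughout, $X,Y,Z$ are Euclidean spaces of dimensions $n\ge1$, $m\ge2$, $p\ge1$, with closed unit balls $B_X,B_Y,B_Z$. The cones $K\subset Y$ and $S\subset Z$ are *proper*, that is, closed, convex, pointed and with nonempty interior. The dual cone of $K$ is $K^+$. A *normal* at a point $h\in\operatorname{bd}K$ is a functional $y^*\in K^+\setminus\{0\}$ with $y^*(h)=0$.

We use the conjugation of [19], [6]. For $\emptyset\ne M\subset Y$ with $M-\operatorname{int}K\neq Y$, the weak supremum is $\operatorname{WSup}M=\operatorname{bd}(M-\operatorname{int}K)$. If $M-\operatorname{int}K=Y$, it is $\{+\infty_Y\}$. Also, $\operatorname{WInf}M=-\operatorname{WSup}(-M)$ and $\operatorname{WMin}M=M\cap\operatorname{WInf}M$. For a mapping $\Phi$ with values in $Y\cup\{+\infty_Y\}$ and a linear mapping $L$,
$$
\Phi^*(L):=\operatorname{WSup}(L-\Phi)(\operatorname{dom}\Phi),\qquad \operatorname{epi}_K\Phi^*:=\{(L,y):y\in Y\cap(\Phi^*(L)+K)\}.
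$$
The indicator $I_D$ equals $0$ on $D$ and $+\infty_Y$ elsewhere.

A triple $(F,G,C)$ is *admissible* if $F$ is affine, $G$ is continuous, $C$ is compact and $A\ne\emptyset$. It is *regular* if, in addition, $C$ is a ball, $G$ is of class $C^\infty$, $G(x)\in-\operatorname{int}S$ for some $x\in C$, and there is $\tau>0$ with
$$
\operatorname{dist}(x,A)\le\tau\operatorname{dist}(G(x),-S),\quad\forall x\in C. \tag{2.1}
$$
We call $T\in\mathcal L(Z,Y)$ a *multiplier* for a mapping $a\colon C\to Y$ if
$$
a(x)-T(G(x)+s)\notin\operatorname{int}K,\quad\forall x\in C,\ \forall s\in S. \tag{2.2}
$$
Every multiplier is weakly positive. Indeed, if $T(s)\in-\operatorname{int}K$ with $s\in S$, a large multiple of $s$ violates (2.2).

**Lemma 2.1.** *Let $(F,G,C)$ be admissible, $(L,y)\in\mathcal L(X,Y)\times Y$ and $a:=L-F-y$.*

*(i) $(L,y)\in\mathcal E$ if and only if $a(A)\cap\operatorname{int}K=\emptyset$. Moreover, $\mathcal E$ is closed and $\mathcal M\subset\mathcal M^w\subset\mathcal E$.*

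*(ii) $(L,y)\in\mathcal M^w$ if and only if $a$ has a multiplier, and $(L,y)\in\mathcal M$ if and only if $a$ has a positive multiplier.*

*(iii) If $(L,y)\in\operatorname{cl}\mathcal M^w$ and $k\in\operatorname{int}K$, then $(L,y+k)\in\mathcal M^w$. The same holds for $\mathcal M$.*

*Proof.* Part (i) is [6, Lemmas 3.1 and 3.6, Proposition 3.13]. Part (ii) is the chain of equivalences in the proof of [6, Lemma 3.11], together with [6, Lemma 3.12]. None of these arguments uses convexity.

For (iii), take $(L',y')\in\mathcal M^w$ close to $(L,y)$ and put $a':=L'-F-y'$. Since $C$ is bounded, $a'(x)-(a(x)-k)\in K$ for all $x\in C$. Hence every multiplier for $a'$ is a multiplier for $a-k$. ∎

**Remark 2.2.** Suppose that $C$ is convex and $G$ is $S$-convex, and let $T$ be a multiplier for $a=L-F-y$. The vectors in (2.2) form a convex set, so some $y^*\in K^+\setminus\{0\}$ is nonpositive on all of them. Then $y^*\circ T\in S^+$. Taking $e\in\operatorname{int}K$ with $y^*(e)=1$, we obtain the positive multiplier $z\mapsto y^*(Tz)e$. This is the rank-one construction of [6], and it shows that $\mathcal M=\mathcal M^w$ in the convex case.

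**Example 2.3.** Let $X=\mathbb R^2$, $Z=\mathbb R$, $S=\mathbb R_+$, and let $K=\{y\in\mathbb R^4:y_0\ge\|(y_1,y_2,y_3)\|\}$. Take
$$
F(x)=(0,x_1,x_2,0),\qquad G(x)=1-\|x\|^4,\qquad C=2B_X,
$$
so that $A$ is an annulus. For $\rho>0$, the pair $L=0$, $y=(-\rho,0,0,0)$ gives $a(x)=(\rho,-x,0)$. It belongs to $\mathcal E$ exactly when $\rho\le1$.

Suppose that $T$ is a positive multiplier, with $T(1)=(\alpha,v,v_3)\in K$. Condition (2.2) at $x=0$ gives $\rho\le2\alpha$. At a point with $\|x\|=2$ and $x\perp v$, it gives $(\rho+15\alpha)^2\le4+225\alpha^2$. Hence $\rho\le1/2$.

Now take $T(z)=(0,0,0,tz)$ with $t>0$. If $w:=1-\|x\|^2\ge0$ and $s\ge0$, then
$$
\|x\|^2+t^2(G(x)+s)^2\ge1-w+t^2w^2\ge1-\frac1{4t^2}.
$$
So for every $\rho<1$ this operator is a multiplier once $t$ is large. It acts in a direction that the objective does not use at all.

The next definition isolates the relevant property of that direction.

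**Definition 2.4.** A *section* is a linear subspace $E\subset Y$ that meets $\operatorname{int}K$. A linear subspace $N\subset Y$ is *neutral* for $E$ if
$$
E\cap(\operatorname{int}K+N)=E\cap\operatorname{int}K.
$$
For $d\ge1$, the *capacity* $\kappa_d(K)$ is the largest integer $r$ such that every section of dimension at most $d+1$ has a neutral subspace of dimension $r$.

Neutrality is preserved when $N$ or $E$ is made smaller, and $\kappa_d(K)$ is nonincreasing in $d$. Convergence of cones or subspaces will mean Hausdorff convergence of their intersections with $B_Y$.

**Lemma 2.5.** *Let $E$ be a section and $N$ a subspace of $Y$.*

*(i) If $N$ is neutral for $E$, every $h\in E\cap\operatorname{bd}K$ has a normal vanishing on $N$. Conversely, $N$ is neutral if this holds for a dense set of points of $E\cap\operatorname{bd}K$.*

*(ii) If $N$ is neutral for $E$, then $E\cap(K+N)=E\cap K$ and $E\cap N=\{0\}$.*

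*(iii) $\kappa_d(K)\le(m-d-1)_+$, and $\kappa_1(K)=m-2$.*

*(iv) Suppose that $K_j\to K$, $E_j\to E$ and $N_j\to N$, where $N_j$ is neutral for $E_j$ with respect to the proper cone $K_j$. Then $N$ is neutral for $E$.*

*Proof.* Fix $e\in E\cap\operatorname{int}K$.

(i) By separation, a point $h\in\operatorname{bd}K$ has a normal vanishing on $N$ if and only if $(h+N)\cap\operatorname{int}K=\emptyset$. This proves the first assertion and shows that such points form a closed set. If $N$ is not neutral, the convex set $E\cap(\operatorname{int}K+N)$ contains $e$ and a point outside $\operatorname{int}K$. It therefore contains a point of $\operatorname{bd}K$, and that point has no normal vanishing on $N$.

(ii) If $h\in E\cap(K+N)$, neutrality gives $h+\varepsilon e\in\operatorname{int}K$ for all $\varepsilon>0$, so $h\in K$. In particular, the subspace $E\cap N$ lies in the pointed cone $K$.

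(iii) The inequality follows from (ii). If $\dim E=2$, then $E\cap\operatorname{bd}K$ consists of two rays. Choose a normal along each. Their common kernel is neutral by (i).

(iv) Let $h\in E$ and $v\in N$ satisfy $h+v\in\operatorname{int}K$. Take $h_j\in E_j$ and $v_j\in N_j$ converging to $h$ and $v$. Eventually $h_j+v_j\in\operatorname{int}K_j$, hence $h_j\in K_j$, and so $h\in K$. The same argument applies to $h-\varepsilon e$ for small $\varepsilon>0$, which gives $h\in\operatorname{int}K$. ∎

## 3. Representing $\operatorname{epi}_K(F+I_A)^*$ under nonconvex constraints

The first lemma produces multipliers from neutral subspaces. The second produces neutral subspaces from multipliers.

**Lemma 3.1.** *Assume that $p\le\kappa_d(K)$. Let $a\colon C\to Y$ take its values in a subspace $E$ of dimension at most $d+1$. Suppose that, for some $\gamma>0$,*
$$
x\in C,\ a(x)\in K\ \Longrightarrow\ \|a(x)\|\le\gamma\operatorname{dist}(G(x),-S). \tag{3.1}
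$$
*Then $a$ has a multiplier.*

*Proof.* If $E$ misses $\operatorname{int}K$, take $T=0$. Otherwise $E$ has a neutral subspace $N$ of dimension $p$.

• Choose a linear functional $\lambda$ on $N$ with $\lambda(v)\ge\|v\|$ on $N\cap K$, a point $s_0\in\operatorname{int}S$ and an isomorphism $R\colon N\to Z$. The mapping $\lambda(\cdot)s_0+\varepsilon R$ is invertible for all but finitely many $\varepsilon$. For small $\varepsilon$ it sends $(N\cap K)\setminus\{0\}$ into $\operatorname{int}S$. Its inverse is then an isomorphism $T_0\colon Z\to N$ with
$$
T_0^{-1}(K)\subset\{0\}\cup\operatorname{int}S. \tag{3.2}
$$

• We claim that there is $c>0$ such that, for all $h\in Y$ and $z\in Z$,
$$
h-T_0z\in K\ \Longrightarrow\ \operatorname{dist}(z,-S)\le c\|h\|. \tag{3.3}
$$
Otherwise there are $h_j,z_j$ with $h_j-T_0z_j\in K$ and $\operatorname{dist}(z_j,-S)>j\|h_j\|$. After scaling and passing to a subsequence, $\|z_j\|=1$, $z_j\to z$ and $h_j\to0$. Then $-T_0z\in K$, so $z\in-\operatorname{int}S$ by (3.2). Hence $z_j\in-S$ for large $j$, a contradiction.

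• Let $t>c\gamma$, and suppose that $a(x)-tT_0(G(x)+s)\in\operatorname{int}K$ for some $x\in C$ and $s\in S$. Neutrality gives $a(x)\in\operatorname{int}K$. In particular $a(x)\ne0$, so $\operatorname{dist}(G(x),-S)>0$ by (3.1). But (3.3) and (3.1) yield
$$
t\operatorname{dist}(G(x),-S)\le t\operatorname{dist}(G(x)+s,-S)\le c\|a(x)\|\le c\gamma\operatorname{dist}(G(x),-S).
$$
This contradiction shows that $tT_0$ is a multiplier. ∎

**Lemma 3.2.** *Let $E$ be a section with $\dim E\ge2$, let $y_0^*\in\operatorname{int}K^+$, and put $H:=\{h\in E:y_0^*(h)=1\}$. Let $a$ be either*

*(α) an affine mapping of $X$ onto $H$, or*

*(β) a linear mapping of $X$ onto $E$.*

*Then there are regular triples $(-a,G_j,C)$, $j\ge1$, with feasible sets $A_j$, that have the following properties.*

*(i) In case (α), $a(A_j)\cap K=\emptyset$. In case (β), $0\in A_j$ and there is $\mu_j>0$ with $\|a(x)\|\le\mu_j\operatorname{dist}(a(x),K)$ for all $x\in A_j$.*

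*(ii) If $a$ has a multiplier $T_j$ for each of these triples, then $E$ has a neutral subspace $N$ of dimension $p$. If all the $T_j$ are positive, $N$ can be chosen with $N\cap K\ne\{0\}$.*

*Proof.* • Since $H\cap K$ is compact, there is a closed ball $C$ centered at $0$ with $H\cap K\subset a(\operatorname{int}C)$. Put $\lambda:=y_0^*\circ a$ and consider the disjoint open sets
$$
\Omega:=\{x\in\operatorname{int}C:\lambda(x)>0,\ a(x)\notin K\},\qquad \Omega':=\{x\in\operatorname{int}C:a(x)\in\operatorname{int}K\}.
$$
The set $\Omega'$ is nonempty. Every point of $H\cap\operatorname{bd}K$ is a limit of points of $H\setminus K$, and $a$ is open onto its range. Therefore
$$
\emptyset\ne H\cap\operatorname{bd}K\subset\operatorname{cl}a(\Omega). \tag{3.4}
$$
Let $x_1,x_2,\dots$ be a dense sequence of distinct points of $\Omega$, and fix $s_0$ with $s_0+B_Z\subset S$.

For each unit vector $z\in Z$, at least one vector $z'\in\{z,-z\}$ lies outside $-S$. For small $\varepsilon>0$ we then have $z'-\varepsilon s_0\notin-S$ and $z'\in(z'-\varepsilon s_0)+\operatorname{int}S$. By compactness of the sphere, there are $z_1,\dots,z_\nu\notin-S$ such that
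$$
\|z\|=1\ \Longrightarrow\ z\text{ or }-z\text{ belongs to some }z_l+S. \tag{3.5}
$$
Choose distinct points $x_1',\dots,x_\nu'\in\Omega'$ and $\eta>0$ with $a(x_l')+\eta B_Y\subset\operatorname{int}K$ for all $l$. Choose also $C^\infty$ functions $\theta_l\colon X\to[0,1]$ with disjoint compact supports in $\Omega'$ and $\theta_l(x_l')=1$.

• Fix $j$. Take $r_j>0$ so small that the balls $D_i:=x_i+r_jB_X$, $1\le i\le j$, are disjoint and lie in $\Omega$. Define
$$
\varphi_j(x):=c_j\lambda(x)\prod_{i=1}^j\big(\|x-x_i\|^2-r_j^2\big),\qquad
G_j:=\Big(1-\sum_l\theta_l\Big)\varphi_js_0+\frac1j\sum_l\theta_lz_l,
$$
where $c_j>0$ is so large that $\varphi_j(x_i)\le-1$ for $i\le j$.

On $\Omega'$ we have $\varphi_j>0$. So $G_j(x)\notin-S$ there, because $Z\setminus(-S)$ is stable under positive scaling and under addition of elements of $S$. Outside the supports of the $\theta_l$ we have $G_j=\varphi_js_0$. Consequently
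$$
A_j=D_0\cup D_1\cup\dots\cup D_j,\qquad D_0:=\{x\in C:\lambda(x)\le0\},
$$
where $D_0$ is empty in case (α) and is a half-ball in case (β). These compact sets are pairwise disjoint.

For $x\in C\setminus D_i$ near $D_i$, the factor of $\varphi_j$ that defines $D_i$ is at least a positive constant times $\operatorname{dist}(x,D_i)$. The other factors are bounded below by positive constants. This proves (2.1) near $A_j$, and compactness proves it on the rest of $C$. Since $G_j(x_1)\in-\operatorname{int}S$, the triple is regular.

The compact set $a(D_1\cup\dots\cup D_j)$ misses $K$. The set $a(D_0)$ lies in the closed cone $\{y_0^*\le0\}$, which meets $K$ only at $0$. These two facts give (i).

• Let $T_j$ be a multiplier and $\|z\|=1$. By (3.5), one of the vectors $\pm z/j$ belongs to $G_j(x_l')+S$ for some $l$. So (2.2) gives $\|T_jz\|>j\eta$. Thus $N_j:=T_j(Z)$ has dimension $p$, and $T_j(B_Z)\supset N_j\cap j\eta B_Y$.

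For $i\le j$ we have $G_j(x_i)+S\supset-s_0+S\supset B_Z$. Applying (2.2) at $x_i$, we get
$$
a(x_i)+v\notin\operatorname{int}K,\quad\forall v\in N_j\cap j\eta B_Y.
$$
Along a subsequence, $N_j$ converges to a subspace $N$ of dimension $p$. Then $a(x_i)+N$ misses $\operatorname{int}K$ for every $i$. By (3.4), so does $h+N$ for every $h\in H\cap\operatorname{bd}K$, and by scaling for every nonzero $h\in E\cap\operatorname{bd}K$. Separation and Lemma 2.5(i) show that $N$ is neutral. If the $T_j$ are positive, any cluster point of $T_js_0/\|T_js_0\|$ along the subsequence lies in $N\cap K$. ∎

**Theorem 3.3 (representation by weakly positive operators).** *The following statements are equivalent:*

*(a) $p\le\kappa_n(K)$.*

*(b) $\operatorname{epi}_K(F+I_A)^*=\operatorname{cl}\mathcal M^w$ for every admissible triple.*

*(c) $\operatorname{epi}_K(F+I_A)^*=\operatorname{cl}\mathcal M^w$ for every regular triple.*

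*Proof.* [(a) ⟹ (b)] Let $(L,y)\in\mathcal E$ and $k\in\operatorname{int}K$, and put $a:=L-F-y-k$. By Lemma 2.1(i), $a(A)\cap K=\emptyset$. Hence $\operatorname{dist}(G(\cdot),-S)$ is positive on the compact set $\{x\in C:a(x)\in K\}$, and (3.1) holds for some $\gamma$. The span of $a(C)$ has dimension at most $n+1$. Lemma 3.1 gives $(L,y+k)\in\mathcal M^w$. Letting $k\to0$, we get $\mathcal E\subset\operatorname{cl}\mathcal M^w$. The reverse inclusion follows from Lemma 2.1(i).

[(b) ⟹ (c)] This is trivial.

[(c) ⟹ (a)] It suffices to consider a section $E$ with $2\le\dim E\le n+1$. Apply Lemma 3.2 in case (α). The compact set $a(A_j)$ misses $K$, so for the $j$th triple $(0,-k)\in\mathcal E$ for some small $k\in\operatorname{int}K$. By (c) and Lemma 2.1(iii), $(0,0)\in\mathcal M^w$, which means that $a$ has a multiplier. Lemma 3.2(ii) now gives a neutral subspace of dimension $p$. ∎

**Remark 3.4.** The cone $S$ enters (a) only through its dimension. Also, the proof of (a) ⟹ (b) uses affinity of $F$ only to bound the dimension of the span of $a(C)$. So the representation holds for any continuous $F$ such that $p\le\kappa_d(K)$, where $d\ge1$ bounds the affine dimensions of the sets $(F-L)(C)$. For polynomial objectives of degree at most $\delta\ge1$, one can take $d=\binom{n+\delta}{n}-1$.

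We turn to positive operators. Call nonzero points $h_1,\dots,h_r\in\operatorname{bd}K$ *independent* if every choice of normals $y_j^*$ at $h_j$, $j=1,\dots,r$, is linearly independent. By Lemma 2.5(i), a section that contains $r$ independent points has no neutral subspace of dimension greater than $m-r$. The next lemma gains one independent point by tilting a subspace along a positive direction.

**Lemma 3.5.** *Let $k\in K\setminus\{0\}$, and let $E$ be a three-dimensional subspace such that $U:=E\cap(\operatorname{int}K+\mathbb Rk)$ is nonempty and $\operatorname{cl}U$ is pointed. Let $h_1,\dots,h_r$, $r\ge1$, be nonzero points of $(E\cap(K+\mathbb Rk))\setminus U$. Assume that every choice of functionals*
$$
y_j^*\in K^+\setminus\{0\},\qquad y_j^*(h_j)=y_j^*(k)=0,\qquad j=1,\dots,r, \tag{3.6}
$$
*is linearly independent. Then some three-dimensional section contains $r+1$ independent points.*

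*Proof.* Since $\operatorname{cl}U$ is pointed, $k\notin E$ and $0\notin U$. Functionals as in (3.6) exist, by separating $h_j$ from $\operatorname{int}K+\mathbb Rk$. Since $h_j+U\subset U$, the closed convex cone $\Gamma$ generated by the $h_j$ lies in $\operatorname{cl}U$.

• We show that $\Gamma\ne\operatorname{cl}U$. Otherwise $\operatorname{cl}U$ is a pointed polyhedral cone of dimension three, and one of its facets contains two points $h_i,h_j$ with $i\neq j$. Then $h_i+h_j\notin U$. Separation gives $y^*\in K^+\setminus\{0\}$ with $y^*(k)=0$ and $y^*(h_i+h_j)\le0$. This functional vanishes at both $h_i$ and $h_j$. It can therefore be used twice in (3.6), contrary to the assumption.

• Pick $u^-\in U\setminus\Gamma$. Separate $u^-$ from $\Gamma$, and add a small multiple of a functional that is positive on $\operatorname{cl}U\setminus\{0\}$. This gives a linear functional $\lambda$ on $E$ with $\lambda(u^-)<0$ and $\lambda(h_j)>0$ for all $j$. Choose $u^+\in U$ near $h_1$, so that $\lambda(u^+)>0$.

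The mapping $J(h):=h+t\lambda(h)k$ is injective on $E$. Since $-k\notin K$, for large $t$ we have
$$
Ju^+\in\operatorname{int}K,\qquad Ju^-\notin K,\qquad Jh_j\in K+k\quad(j=1,\dots,r).
$$
Thus $J(E)$ is a section. As $h_j\notin U$, the point $Jh_j$ lies in $\operatorname{bd}K$. Every normal at $Jh_j$ vanishes at $k$, hence also at $h_j$, and so it is of the form (3.6).

The segment $[Ju^+,Ju^-]$ contains a point $h'\in\operatorname{bd}K$. This point lies in $J(U)\subset\operatorname{int}K+\mathbb Rk$. So $h'\neq0$, and no normal at $h'$ vanishes at $k$. Therefore $Jh_1,\dots,Jh_r,h'$ are independent. ∎

**Lemma 3.6.** *There is a section $E$ of dimension $\min\{m,3\}$ such that $N\cap K=\{0\}$ for every subspace $N$ neutral for $E$.*

*Proof.* If $m=2$, take $E=Y$. If $m\ge3$, choose a three-dimensional section $E$ containing the largest possible number $r$ of independent points, so that $1\le r\le m$. Suppose that a neutral subspace contains some $k\in K\setminus\{0\}$. Then $E\cap(\operatorname{int}K+\mathbb Rk)=E\cap\operatorname{int}K$. Lemma 3.5 applies and contradicts the maximality of $r$. ∎

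**Theorem 3.7 (failure of the representation by positive operators).** *Let $n\ge2$. For all proper cones $K$ and $S$ there is a regular triple with $\operatorname{epi}_K(F+I_A)^*\ne\operatorname{cl}\mathcal M$.*

*Proof.* Apply Lemma 3.2, in case (α), to the section of Lemma 3.6. Suppose that $\mathcal E=\operatorname{cl}\mathcal M$ for all the resulting triples. As in the proof of Theorem 3.3, each of them then has a positive multiplier for $a$. Lemma 3.2(ii) gives a neutral subspace that meets $K\setminus\{0\}$, a contradiction. ∎

## 4. Computing the capacities

**Theorem 4.1 (polyhedral and generic cones).** *If $K$ is polyhedral, then $\kappa_n(K)=0$ for all $n\ge2$. The cones with this property form an open dense subset of the set of proper cones in $Y$.*

*Proof.* The case $m=2$ follows from Lemma 2.5(iii). For $m\ge3$ we prove by induction that a proper polyhedral cone has a three-dimensional section with $m$ independent points. This gives $\kappa_2(K)=0$.

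If $m=3$, take relative interior points of three facets with independent normals. If $m>3$, let $k$ span an extreme ray of $K$. The image $\overline K$ of $K$ in $Y/\mathbb Rk$ is a proper polyhedral cone. Its interior is the image of $\operatorname{int}K$, and its dual cone is $\{y^*\in K^+:y^*(k)=0\}$. By induction, $\overline K$ has a three-dimensional section with $m-1$ independent points. Lift this section isomorphically to a subspace $E\subset Y$. The lifted points satisfy the hypotheses of Lemma 3.5, which completes the induction.

By Lemma 2.5(iv) and compactness of the space of lines, the condition $\kappa_2(K)\ge1$ is closed. Its complement is dense because it contains all proper polyhedral cones. ∎

For cones with irreducible algebraic boundary, the capacities are given by a rank computation. For a homogeneous polynomial $f$ on $Y$, let
$$
\rho_n(f):=\max_{J\in\mathcal L(\mathbb R^{n+1},Y)}\dim\operatorname{lin}\{(\partial_if)\circ J: i=1,\dots,m\}.
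$$

**Theorem 4.2 (algebraic cones).** *Let $f$ be a real homogeneous polynomial, irreducible over $\mathbb C$, that vanishes on $\operatorname{bd}K$. Then*
$$
\kappa_n(K)=m-\rho_n(f),\qquad 2\le n\le m-1.
$$

*Proof.* For a subspace $E$ of dimension $n+1$, put
$$
N_E:=\{v\in Y:Df(h)v=0\ \ \forall h\in E\}.
$$
Call $E$ *generic* if $\dim N_E=m-\rho_n(f)$ and $f|_E$ is irreducible over $\mathbb C$. The first condition is a maximal rank condition, so it holds outside a proper algebraic subset of the Grassmannian. The same is true of the second, by Bertini's theorem [14, Théorème 6.3]: an irreducible form remains irreducible on a general linear subspace of dimension at least three. Hence generic sections are dense among the sections of dimension $n+1$.

• Let $E$ be a generic section, and let $g$ be a nonzero polynomial on $E$ with $\deg g<\deg f$. Then $g$ and $f|_E$ are coprime, so their common zeros form an algebraic set of dimension at most $n-1$. Since $E\cap\operatorname{bd}K$ is a topological manifold of dimension $n$, we conclude that
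$$
g\ne0\ \text{ on a dense subset of }E\cap\operatorname{bd}K. \tag{4.1}
$$

• Applying (4.1) to a nonzero partial derivative of $f|_E$, we see that $Df(h)\ne0$ on a dense subset of $E\cap\operatorname{bd}K$. Near such a point $h$, the set $\operatorname{bd}K$ coincides with the smooth hypersurface $\{f=0\}$, by invariance of domain. So every normal at $h$ is a multiple of $Df(h)$. By Lemma 2.5(i), $N_E$ is neutral.

Conversely, if $v$ belongs to a neutral subspace, the polynomial $h\mapsto Df(h)v$ vanishes on $E\cap\operatorname{bd}K$. By (4.1) it vanishes on $E$, that is, $v\in N_E$.

Thus the largest neutral subspace of a generic section has dimension $m-\rho_n(f)$. By Lemma 2.5(iv), every section of dimension $n+1$ has a neutral subspace of that dimension. ∎

For $m\ge3$ and $1\le q\le\infty$, let $K_q:=\{(t,u)\in\mathbb R\times\mathbb R^{m-1}:t\ge\|u\|_q\}$. A *Lorentz cone* is the image of $K_2$ under a linear isomorphism.

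**Proposition 4.3 (norm cones).** *Let $n\ge2$. If $q$ is an even integer, then*
$$
\kappa_n(K_q)=\left(m-\binom{n+q-1}{n}\right)_+.
$$
*For every other $q$, $\kappa_n(K_q)=0$.*

*Proof.* • Let $q$ be even. Both sides vanish if $n\ge m$, so assume $n\le m-1$. The form $f=t^q-\sum_iu_i^q$ is irreducible, since it is nonsingular and has at least three variables. Up to constant factors, the polynomials $(\partial_if)\circ J$ are the $(q-1)$th powers of $m$ arbitrary linear forms in $n+1$ variables. Such powers span all forms of degree $q-1$. Hence $\rho_n(f)=\min\{m,\binom{n+q-1}{n}\}$, and Theorem 4.2 applies.

• The cones $K_1$ and $K_\infty$ are polyhedral. Let $1<q<\infty$ not be an even integer. Then $\psi(s):=|s|^{q-1}\operatorname{sign}s$ is of class $C^\infty$ away from $0$, but not on any neighborhood of $0$. Consider the three-dimensional section
$$
E:=\{(t,u(\xi)):t\in\mathbb R,\ \xi\in\mathbb R^2\},\qquad u_i(\xi):=\xi_1+i\xi_2\quad(i=1,\dots,m-1).
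$$
For $u\neq0$, the normal at $(\|u\|_q,u)$ is unique up to a factor. So a vector $v$ in a neutral subspace satisfies
$$
v_0\|u(\xi)\|_q^{q-1}=\sum_{i=1}^{m-1}v_i\psi(\xi_1+i\xi_2),\quad\forall\xi\in\mathbb R^2.
$$
The left side is even in $\xi$ and the right side is odd, so both vanish. Thus $v_0=0$. Setting $\xi_2=1$ and examining smoothness near $\xi_1=-i$ gives $v_i=0$. ∎

**Proposition 4.4 (semidefinite cones).** *Let $r\ge2$. Denote by $\mathbb S^r_+$ and $\mathbb H^r_+$ the cones of real symmetric and of complex Hermitian positive semidefinite matrices of order $r$. Then*
$$
\kappa_2(\mathbb S_+^r)=0,\qquad\kappa_2(\mathbb H^r_+)=\frac{r(r-1)}2,\qquad\kappa_3(\mathbb H^r_+)=0.
$$

*Proof.* In both spaces the determinant is irreducible over $\mathbb C$. Its partial derivatives span the same space as the real and imaginary parts of the entries of the adjugate matrix.

For $\xi=(\xi_0,\dots,\xi_3)$, put $\ell_i:=\xi_0+i\xi_1+i^2\xi_2$, $i=1,\dots,r$. Let $J_\varepsilon(\xi)$ be the Hermitian matrix with diagonal $(\ell_1,\dots,\ell_r)$ and with all entries above the diagonal equal to $\varepsilon(\xi_2+\sqrt{-1}\,\xi_3)$. Write $\Pi_i:=\prod_{k\ne i}\ell_k$ and $\Pi_{ij}:=\prod_{k\ne i,j}\ell_k$. The adjugate of $J_\varepsilon(\xi)$ has diagonal entries $\Pi_i+O(\varepsilon)$, and its entries above the diagonal are
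$$
-\varepsilon(\xi_2+\sqrt{-1}\,\xi_3)\Pi_{ij}+O(\varepsilon^2).
$$

The $r^2$ polynomials $\Pi_i$, $\xi_2\Pi_{ij}$, $\xi_3\Pi_{ij}$ ($i<j$) are linearly independent. To see this, restrict a linear relation among them to the subspace $\{\ell_i=\ell_j=0\}$. There $\xi_2$ and $\xi_3$ are free, and $\ell_k=(k-i)(k-j)\xi_2$. Only $\xi_2\Pi_{ij}$ and $\xi_3\Pi_{ij}$ survive, so their coefficients vanish. Restricting what remains to $\{\ell_i=0\}$ shows that the coefficient of $\Pi_i$ vanishes too.

Independence persists for small $\varepsilon\ne0$. So $\rho_3(\det)=r^2$ in the Hermitian case. Setting $\xi_3=0$ gives real symmetric matrices and shows that $\rho_2(\det)\ge r(r+1)/2$ in both cases. Equality holds, because $r(r+1)/2$ is the dimension of the space of ternary forms of degree $r-1$. Theorem 4.2 now gives the three values. ∎

It remains to identify the cones of maximal capacity. We use the Blaschke–Kakutani theorem in the following form.

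**Lemma 4.5** ([15]; see also [12])**.** *Let $V$ be a finite-dimensional real normed space and $2\le n<\dim V$. If every $n$-dimensional subspace of $V$ is the range of a linear projection of norm one, then the norm is Euclidean.*

**Theorem 4.6 (cones of maximal capacity).** *Let $2\le n\le m-2$. Then $\kappa_n(K)=m-n-1$ if and only if $K$ is a Lorentz cone.*

*Proof.* Sufficiency is the case $q=2$ of Proposition 4.3. Assume that $\kappa_n(K)=m-n-1$. By Lemma 2.5(ii), every section $E$ of dimension $n+1$ has a neutral complement, and the projection onto $E$ along that complement maps $K$ into $K$.

• Fix $e\in\operatorname{int}K$ and write $Y=\mathbb Re\oplus V$. Let $\Sigma$ be the set of those $b\in V^*$ for which the functional $te+u\mapsto t+b(u)$ belongs to $K^+$. This is a convex body. If $\sigma$ is its support function, then
$$
K=\{te+u:t\ge\sigma(-u)\},
$$
and $|u|:=\sigma(u)+\sigma(-u)$ is a norm on $V$.

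Let $W\subset V$ be a subspace of dimension $n$. The positive projection onto $\mathbb Re\oplus W$ has the form $te+u\mapsto(t+c(u))e+\pi u$, where $\pi$ is a projection of $V$ onto $W$ and $c\in V^*$ vanishes on $W$. Positivity means that
$$
c+b\circ\pi\in\Sigma,\quad\forall b\in\Sigma. \tag{4.2}
$$
Hence $c(u)+\sigma(\pi u)\le\sigma(u)$. Adding this inequality for $u$ and $-u$ gives $|\pi u|\le|u|$. By Lemma 4.5 the norm $|\cdot|$ is Euclidean. We use it to identify $V^*$ with $V$. Then $\pi$, having norm one, is the orthogonal projection onto $W$, and $c\perp W$.

• The sum of the convex functions $\sigma(u)$ and $\sigma(-u)$ is differentiable at each $u\neq0$, so $\sigma$ is differentiable there as well. Its gradient $b(u)$ is continuous, and it is the unique maximizer of $\langle\cdot,u\rangle$ on $\Sigma$. For $u\in W\setminus\{0\}$, (4.2) shows that $c+\pi b(u)$ is also a maximizer. Therefore $b(u)\in c+W$.

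It follows that $b(u)-b(u')\in W$ for every $n$-dimensional subspace $W$ containing the nonzero vectors $u$ and $u'$. Since $2\le n<\dim V$, this gives
$$
b(u)-b(u')\in\operatorname{lin}\{u,u'\}.
$$
So the lines $\Lambda(u):=b(u)+\mathbb Ru$ and $\Lambda(u')$ meet whenever $u$ and $u'$ are linearly independent.

• Three lines that meet pairwise are concurrent or coplanar. Fix independent vectors $u_1,u_2$, and let $o$ be the common point of $\Lambda(u_1)$ and $\Lambda(u_2)$. Then $o\in\Lambda(u)$ for all $u\notin\operatorname{lin}\{u_1,u_2\}$, and by continuity for all $u\ne0$. Thus the gradient of $\sigma-\langle o,\cdot\rangle$ is radial, and this function is constant on the unit sphere. Consequently $\sigma(u)=\langle o,u\rangle+|u|/2$, and
$$
K=\{te+u:t+\langle o,u\rangle\ge|u|/2\}
$$
is a Lorentz cone. ∎

## 5. Farkas-type results for nonconvex systems

The closure in Theorem 3.3 disappears when the inequalities are written with $K$ in place of $\operatorname{int}K$.

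**Theorem 5.1 (characterization of the nonconvex Farkas lemma).** *The inequality $p\le\kappa_n(K)$ is equivalent to the following statement.*

*(d) For every admissible triple and every $(L,y)\in\mathcal L(X,Y)\times Y$, these two assertions are equivalent:*
$$
\begin{array}{ll}
(d_1)& x\in C,\ G(x)\in-S\ \Longrightarrow\ F(x)-L(x)+y\notin-K;\\[2pt]
(d_2)& \exists T\in\mathcal L_+^w(S,K):\ F(x)+(T\circ G)(x)-L(x)+y\notin T(-S)-K,\ \ \forall x\in C.
\end{array}
$$

*Proof.* Assertion $(d_2)$ always implies $(d_1)$, since $(T\circ G)(x)\in T(-S)$ for $x\in A$.

Assume that $p\le\kappa_n(K)$ and that $(d_1)$ holds. Put $a:=L-F-y$. The compact set $a(A)$ misses $K$, so $(L,y-2k)\in\mathcal E$ for some $k\in\operatorname{int}K$. By Theorem 3.3 and Lemma 2.1(iii), $a+k$ has a multiplier $T$. Then $a(x)-T(G(x)+s)\notin K$ for all $x\in C$ and $s\in S$, which is $(d_2)$.

Conversely, assume (d). Let $(L,y)\in\mathcal E$ and $k\in\operatorname{int}K$. The pair $(L,y+k)$ satisfies $(d_1)$, hence $(d_2)$, and so it belongs to $\mathcal M^w$. Letting $k\to0$ gives statement (b) of Theorem 3.3. ∎

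**Corollary 5.2 (the critical number of objectives).** *Let $n\ge2$. If $m\le n+p$, then (d) fails for every $K$. If $m=n+p+1$, then (d) holds if and only if $K$ is a Lorentz cone. For $K=K_q$, statement (d) holds if and only if $q$ is an even integer and $m\ge\binom{n+q-1}{n}+p$.*

*Proof.* Combine Theorem 5.1 with Lemma 2.5(iii), Theorem 4.6 and Proposition 4.3. ∎

## 6. Optimality conditions and duality for nonconvex problems

For $\bar x\in A$, consider the optimality condition of [6, Theorem 5.3]:
$$
\exists T\in\mathcal L^w_+(S,K):\quad F(x)+(T\circ G)(x)-F(\bar x)\notin T(-S)-\operatorname{int}K,\quad\forall x\in C. \tag{6.1}
$$
It says that $F(\bar x)-F$ has a multiplier. By Lemma 2.1, it always implies that $\bar x$ is a global weak solution of (VOP).

We examine its necessity at solutions that are *super efficient* in the sense of Borwein and Zhuang [2]. This means that, for some $\mu>0$,
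$$
\|F(\bar x)-F(x)\|\le\mu\operatorname{dist}(F(\bar x)-F(x),K),\quad\forall x\in A.
$$
The qualification condition will be the error bound (2.1). By [17] and compactness, it holds when $C$ is convex, $G$ is of class $C^1$ and Robinson's constraint qualification is satisfied at every feasible point.

**Theorem 6.1 (characterization of nonconvex optimality conditions).** *Let $n\ge2$. The following statements are equivalent:*

*(e) $p\le\kappa_{n-1}(K)$.*

*(f) For every admissible triple satisfying (2.1), condition (6.1) holds at every super efficient solution.*

*(g) For every regular triple, condition (6.1) holds at every super efficient solution.*

*Proof.* [(e) ⟹ (f)] The affine mapping $a:=F(\bar x)-F$ vanishes at $\bar x$. So its range is a linear subspace of dimension at most $n$. Let $\beta>0$ be a Lipschitz constant of $a$. Take $x\in C$ with $a(x)\in K$, and let $x'$ be a point of $A$ nearest to $x$. Then $\operatorname{dist}(a(x'),K)\le\beta\|x-x'\|$, and therefore
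$$
\|a(x)\|\le\beta\|x-x'\|+\|a(x')\|\le(1+\mu)\beta\|x-x'\|\le(1+\mu)\beta\tau\operatorname{dist}(G(x),-S).
$$
Lemma 3.1, with $d=n-1$, provides a multiplier.

[(f) ⟹ (g)] This is trivial.

[(g) ⟹ (e)] Let $E$ be a section with $2\le\dim E\le n$, and apply Lemma 3.2 in case (β). By part (i) of that lemma, $\bar x=0$ is super efficient for each of the triples. So (g) provides the multipliers required in part (ii), and $E$ has a neutral subspace of dimension $p$. ∎

Since $\kappa_1(K)=m-2$, for problems in two variables statement (f) holds for every cone with $m\ge p+2$, including $\mathbb R^m_+$. With $n\ge3$ variables it fails for all polyhedral cones, and it holds for Lorentz cones exactly when $m\ge n+p$.

**Example 6.2.** Super efficiency cannot be replaced by weak minimality in Theorem 6.1, and the closure cannot be omitted in Theorem 3.3. Keep the spaces and cones of Example 2.3, for which both (a) and (e) hold. Consider the regular triple
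$$
F(x)=-(x_1,x_2,0,0),\qquad G(x)=(1+x_1^2)(x_1-x_2),\qquad C=2B_X.
$$
The origin is a weak solution. Suppose that $a=-F$ has a multiplier $T$. For $0<t<1$, the boundary of $K$ is smooth at $a(t,t)$, with normal $y^*(y)=y_0-y_1$. The curve
$$
\varepsilon\mapsto a(t+\varepsilon,t)-T(G(t+\varepsilon,t))
$$
passes through $a(t,t)$ at $\varepsilon=0$ and misses $\operatorname{int}K$, so it is tangent to $\operatorname{bd}K$ there. This gives $(1+t^2)\,y^*(T(1))=1$ for all $t\in(0,1)$, which is impossible.

We end with the Lagrange dual problem with weakly positive multipliers (cf. [9]):
$$
\operatorname{WSup}M,\qquad M:=\bigcup_{T\in\mathcal L_+^w(S,K)}\big\{y\in Y:y\notin(F+T\circ G)(C)+T(S)+\operatorname{int}K\big\}.
$$

**Corollary 6.3 (zero duality gap).** *If $p\le\kappa_n(K)$, then $\operatorname{WSup}M=\operatorname{WInf}F(A)$ for every admissible triple.*

*Proof.* Put $P:=Y\setminus(F(A)+\operatorname{int}K)$. This set is closed, nonempty and different from $Y$, and $P-K=P$. Hence $P-\operatorname{int}K=\operatorname{int}P$ and $\operatorname{cl}\operatorname{int}P=P$.

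By Lemma 2.1, $P=\{y:(0,-y)\in\mathcal E\}$ and $M=\{y:(0,-y)\in\mathcal M^w\}$. Theorem 3.3 and Lemma 2.1(iii) give $P-\operatorname{int}K\subset M\subset P$. Therefore $M-\operatorname{int}K=\operatorname{int}P$, and
$$
\operatorname{WSup}M=\operatorname{bd}P=\operatorname{bd}(F(A)+\operatorname{int}K)=\operatorname{WInf}F(A).\qquad∎
$$
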